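# A Short Proof of the Optimal Sample Complexity for Bandit Optimization under the Kurdyka-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Wang, Huang, Lei and Lee (2023) determined, up to logarithmic factors, how many noisy evaluations are needed to minimize a smooth Kurdyka-Łojasiewicz function in dimension at most five. We give a short, self-contained proof of their upper and lower bounds. Our algorithm shrinks a cube and adds a small quadratic to the objective after every cut. The modified objective always has an interior minimizer, so the Kurdyka-Łojasiewicz inequality can be applied at that one point. The lower bound follows from one pointwise estimate for an explicit family of functions.

## 1 Introduction

In zeroth-order optimization with bandit feedback, a learner must approximately minimize an unknown function from noisy evaluations. Without convexity, some other structure is needed to make local information useful. The Kurdyka-Łojasiewicz (KL) condition (Kurdyka, 1998) provides it by bounding the gradient norm from below by a power $\alpha$ of the optimality gap. For smooth KL functions in dimension $d\le5$, Yu et al. (2023) proved that the optimal sample complexity at accuracy $\epsilon$ is

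$$\widetilde\Theta\Big(\epsilon^{-2-\frac{d(d+3)(\alpha-1/2)}{d+5}}\Big).$$

Their algorithm maintains a box and a *dominant point* $x$, meaning that $f(x)<f(y)+C\|y-x\|$ for all $y$ on the boundary. Most of their analysis concerns this invariant. They preserve it through a partition rule with three cases and an argument with two cases (their Proposition 5). They then use it to locate a minimizer, through a differential inequality for the distance to the sublevel sets (their Propositions 3 and 4). This raises a question: *is it enough to keep a point whose value is lower than every value on the boundary?*

We show that it is, provided the objective is allowed to change. After each cut we add a quadratic centered at the current point. This leaves the current value unchanged, cannot lower the old boundary, and raises the new boundary by enough to cover the measurement error. The last cube therefore contains a stationary point of the modified objective. At that point $\nabla f$ is small, and the KL inequality finishes the argument. Neither of the two arguments above is needed. For the lower bound, we write the hard function as a valley plus a well. One pointwise inequality then replaces the original variance calculation over four regimes.

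**Related works on bandit optimization.** The only earlier proof of these theorems that we know is that of Yu et al. (2023). We keep its overall plan: reduce the gap in stages, each consisting of cuts followed by a grid search. The shape of the hard instances, their clipping, and the information-theoretic reduction also come from that paper. None of its results is used without proof.

**Related works on trapping and regularization.** Bubeck and Mikulincer (2020) introduced parallel cuts for trapping stationary points. Their cut-and-flow method restores a plain boundary inequality after each cut by running gradient descent, whereas we restore it without queries. Hollender and Zampetakis (2023) simplified trapping by cutting at thirds, and Sun and Bao (2026) cut a cube in all coordinates at once. We use this geometry. Both papers rely on an invariant of the dominant-point type, whose cone is recentered whenever the point moves. Ou and Wang (2026) apply trapping to Polyak-Łojasiewicz functions with stochastic gradients. Bounding a grid error by randomized rounding is also known; see Ou et al. (2026). Accumulating quadratics at successive approximate minimizers is the device behind the variational principle of Borwein and Preiss (1987) and the recursive regularization of Allen-Zhu (2018). Our contribution to the upper bound is to use that device to maintain a trap.

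## 2 Bandit Optimization under the Kurdyka-Łojasiewicz Condition

Let $f:\mathbb R^d\to\mathbb R$ be differentiable. Write $f^*=\inf f$ and $\mathcal X=\{x: f(x)\le f(0)\}$, and let $\|\cdot\|$ be the Euclidean norm. For known parameters $\alpha\in(1/2,1)$ and $C_1,C_2>0$, the class $\mathcal F(\alpha,C_1,C_2)$ is defined by two conditions.

**(A1)** (KL inequality). $\|\nabla f(x)\|\ge C_1(f(x)-f^*)^\alpha$ for all $x\in\mathcal X$.

**(A2)** (Smoothness). $f(y)\le f(x)+\nabla f(x)\cdot(y-x)+C_2\|y-x\|^2$ for all $x,y\in\mathcal X$.

At time $t$, a possibly randomized algorithm adaptively chooses $x_t$ and observes $f(x_t)+w_t$. Given the past and $x_t$, the noise $w_t$ has mean zero and is sub-Gaussian with parameter one. The simple regret after $T$ queries is $f(x_T)-f^*$.

Define

$$G=\Big(\frac{4C_2}{C_1^2}\Big)^{\frac1{2\alpha-1}},\qquad \kappa(g)=\Big(\frac Gg\Big)^{2\alpha-1}=\frac{4C_2}{C_1^2}\,g^{1-2\alpha},\qquad p=\frac{d(d+3)}{2(d+5)}.$$

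The target rate is

$$N(\epsilon)=\frac{\kappa(\epsilon)^p}{\epsilon^2}=4^p\Big(\frac{C_2}{C_1^2}\Big)^{\frac{d(d+3)}{2(d+5)}}\epsilon^{-2-\frac{d(d+3)(\alpha-1/2)}{d+5}}.$$

Throughout, $0<\epsilon<\min\{1,G\}$ and $L=\log(2G/\epsilon)$. For $d\le5$, all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The following are Theorems 1–3 of Yu et al. (2023), with the logarithmic factors and the range of $\epsilon$ made explicit.

**Theorem 1.** *For $d\le5$, some algorithm achieves $\mathbb E[f(x_T)-f^*]\le\epsilon$ on every $f\in\mathcal F(\alpha,C_1,C_2)$ with $T=O(N(\epsilon)L^{d+2})$.*

We deduce this from its high-probability version.

**Theorem 2.** *For $d\le5$ and $\delta\in(0,1)$, some algorithm achieves $f(x_T)-f^*\le\epsilon$ with probability at least $1-\delta$ on every $f\in\mathcal F(\alpha,C_1,C_2)$, with $T=O\big(N(\epsilon)L^{d+1}(L+\log\frac1\delta)\big)$.*

**Theorem 3.** *Let $d\le5$, let the noise be i.i.d. standard Gaussian, and let $\epsilon$ be small enough that $\kappa(\epsilon)\ge2^{18}$. Every algorithm with expected simple regret at most $\epsilon$ on all of $\mathcal F(\alpha,C_1,C_2)$ has $T=\Omega(N(\epsilon))$.*

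Section 3 proves the upper bounds and Section 4 the lower bound. Three elementary auxiliary facts are proved in the appendices.

## 3 Proofs of the Upper Bounds

### 3.1 An Example: One Cut in 1D

Suppose that $c\in[0,6]$ satisfies $F(c)<\min\{F(0),F(6)\}$. A noisy comparison of the points $c,2,4$ yields a point $c'$ with

$$F(c')\le F(c),\qquad F(c')<\min\{F(2),F(4)\}+\tau,$$

where $\tau$ is the tolerance. By symmetry, assume $c'\le3$. We would like to continue on $[0,4]$, but $F(4)$ may be slightly below $F(c')$. So we replace $F(y)$ by $F(y)+\tau(y-c')^2$. The value at $c'$ is unchanged, the value at $0$ does not decrease, and the value at $4$ rises by at least $\tau$. The starting inequality now holds for $c'$ on $[0,4]$.

The same step works in every dimension, with the points $2$ and $4$ replaced by grids on hyperplanes.

### 3.2 Grid Search and Penalized Reduction

Condition (A2) only compares points of $\mathcal X$. The next fact, proved in Appendix A, handles grid points outside $\mathcal X$ and bounds the initial gap.

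**Proposition 1.** *Let $f\in\mathcal F(\alpha,C_1,C_2)$. If $f(z)<f(0)$, then for every $y\in\mathbb R^d$,*

$$\min\{f(y),f(0)\}\le f(z)+\nabla f(z)\cdot(y-z)+C_2\|y-z\|^2. \tag{1}$$

*Moreover, $f(0)-f^*\le G$.*

A *penalty* is a known function $P(y)=\sum_j\lambda_j\|y-c_j\|^2$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le C_2$. Algorithm 1 approximately minimizes $f+P$ over a set $W$ that is a union of at most $2d$ closed axis-parallel cubes, each of dimension $m\le d$ and side $\ell$. The confidence parameter $\Lambda\ge1$ is fixed in Section 3.3.

> **Algorithm 1:** $\mathrm{Search}(P,c,W,\tau)$
>
> 1. Divide the edges of each cube into $\lceil\ell\sqrt{2dC_2/\tau}\rceil$ equal parts. Let $S$ be the resulting grid, including its boundary points.
> 2. At each $y\in S\cup\{c\}$, average $\lceil128\Lambda/\tau^2\rceil$ fresh observations and add $P(y)$. Call the result $\widehat F(y)$.
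> 3. Let $\hat y$ minimize $\widehat F$ on $S$. Return $\hat y$ if $\widehat F(\hat y)\le\widehat F(c)-\tau/4$, and return $c$ otherwise.

The number of points sampled is

$$O\big((1+C_2\ell^2/\tau)^{m/2}\big). \tag{2}$$

Call an average *accurate* if its error is at most $\tau/8$. By the sub-Gaussian tail bound, each average is inaccurate with conditional probability at most $2e^{-\Lambda}$. Appendix B proves the following guarantee.

**Proposition 2.** *Let $P$ be a penalty and $F=f+P$. If $F(c)\le f(0)$ and all averages are accurate, then the output $c'$ of Search satisfies*

$$F(c')\le F(c)\qquad\text{and}\qquad F(c')<F(z)+\tau\quad\text{for all }z\in W.$$

We now describe how to halve a bound $g\le G$ on the optimality gap. Put $\kappa=\kappa(g)\ge1$ and

$$n=\Big\lfloor\frac{\log_{3/2}\kappa}{d+5}\Big\rfloor,\qquad \eta=\frac{C_1g^\alpha}{32\sqrt d\,(n+1)}.$$

For $0\le k\le n$, let $\theta_k=(2/3)^k$, $\tau_k=\theta_kg$ and $r_k=\tau_k/\eta$. These definitions give

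$$\kappa^{-\frac1{d+5}}\le\theta_n\le\tfrac32\kappa^{-\frac1{d+5}},\qquad \frac{C_2r_k^2}{\tau_k}=256\,d\,(n+1)^2\kappa\theta_k. \tag{3}$$

> **Algorithm 2:** $\mathrm{Halve}(c_0,g)$
>
> 1. Let $Q_0$ be the closed axis-parallel cube of side $4r_0$ centered at $c_0$. Let $P_0(y)=\tau_0\|y-c_0\|^2/r_0^2$.
> 2. For $k=1,\dots,n$:
>    - Let $W_k$ be the union of the $2d$ axis-parallel cross-sections that cut $Q_{k-1}$ into thirds.
>    - Let $c_k=\mathrm{Search}(P_{k-1},c_{k-1},W_k,\tau_k)$.
>    - Obtain $Q_k$ by shrinking $Q_{k-1}$ by the factor $2/3$ toward a vertex nearest to $c_k$.
>    - Let $P_k(y)=P_{k-1}(y)+\tau_k\|y-c_k\|^2/r_k^2$.
> 3. Return $\mathrm{Search}(0,c_0,Q_n,g/4)$.

The cube $Q_k$ has side $4r_k$. Since $\kappa\theta_k\ge1$, equation (3) shows that each weight $\tau_k/r_k^2$ is at most $C_2/(n+1)$. Hence every $P_k$ is a penalty.

**Proposition 3.** *Suppose that $c_0\in\mathcal X$, that $f(c_0)-f^*\le g$, and that all averages are accurate. Then Halve returns a point $c'\in\mathcal X$ with $f(c')-f^*\le g/2$.*

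*Proof.* Let $F_k=f+P_k$. We show by induction that

$$c_k\in Q_k,\qquad F_k(c_k)\le f(0),\qquad F_k(c_k)<F_k(y)\ \text{ for all }y\in\partial Q_k. \tag{4}$$

For $k=0$, we have $F_0(c_0)=f(c_0)\le\min\{f(0),f^*+g\}$, while $F_0\ge f^*+4g$ on $\partial Q_0$.

Let $k\ge1$. By Proposition 2,

$$F_k(c_k)=F_{k-1}(c_k)\le F_{k-1}(c_{k-1})\le f(0).$$

Measure coordinates from the chosen vertex, so that $Q_{k-1}=[0,6r_k]^d$, $Q_k=[0,4r_k]^d$ and $c_k\in[0,3r_k]^d$. A point $y\in\partial Q_k$ has a coordinate equal to $0$ or to $4r_k$. In the first case $y\in\partial Q_{k-1}$, so

$$F_k(y)\ge F_{k-1}(y)>F_{k-1}(c_{k-1})\ge F_k(c_k).$$

In the second case $y\in W_k$ and $\|y-c_k\|\ge r_k$, so Proposition 2 gives

$$F_k(y)\ge F_{k-1}(y)+\tau_k>F_{k-1}(c_k)=F_k(c_k).$$

This proves (4).

Now let $z$ minimize $F_n$ on $Q_n$. By (4), $z$ is an interior point, so $\nabla f(z)=-\nabla P_n(z)$. Both $z$ and $c_k$ lie in $Q_k$, whose diameter is $4\sqrt d\,r_k$. Therefore

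$$\|\nabla f(z)\|\le\sum_{k=0}^n\frac{2\tau_k\|z-c_k\|}{r_k^2}\le8\sqrt d\,(n+1)\eta=\frac{C_1g^\alpha}4.$$

Also $f(z)\le F_n(z)\le f(0)$, so (A1) applies at $z$ and gives $f(z)-f^*\le4^{-1/\alpha}g\le g/4$. By Proposition 2, the last search returns $c'$ with $f(c')\le f(c_0)\le f(0)$ and $f(c')<f(z)+g/4$. $\square$

### 3.3 Proof of Theorems 1 and 2

*Proof of Theorem 2.* Start with $c=0$ and $g=G$. While $g>\epsilon$, replace $c$ by $\mathrm{Halve}(c,g)$ and $g$ by $g/2$. Use the final $c$ as $x_T$. If all averages are accurate, Propositions 1 and 3 give $f(x_T)-f^*\le\epsilon$.

There are $O(L)$ calls to Halve. Each has $g>\epsilon$, $\kappa\le\kappa(\epsilon)\le G/\epsilon$ and $n+1=O(L)$. By (2) and (3), its searches have the following sizes, whatever the observations are.

| Search | Number of points | Queries per point |
|---|---|---|
| on $W_k$ | $O\big(L^{d-1}(\kappa\theta_k)^{(d-1)/2}\big)$ | $O(\Lambda\,\theta_k^{-2}\epsilon^{-2})$ |
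| on $Q_n$ | $O\big(L^d(\kappa\theta_n^2)^{d/2}\big)$ | $O(\Lambda\,\epsilon^{-2})$ |

For $d\le5$, the bounds on $\theta_n$ in (3) give

$$\kappa^{\frac{d-1}2}\theta_k^{\frac{d-5}2}\le\kappa^{\frac{d-1}2+\frac{5-d}{2(d+5)}}=\kappa^p,\qquad (\kappa\theta_n^2)^{d/2}=O(\kappa^p).$$

Each call thus costs $O(\Lambda L^dN(\epsilon))$ queries, and the total is $O(\Lambda L^{d+1}N(\epsilon))$. The table also shows that the total number of averages is $e^{O(L)}$. Take $\Lambda=AL+\log(1/\delta)$ with a sufficiently large absolute constant $A$. By a union bound, all averages are accurate with probability at least $1-\delta$. $\square$

*Proof of Theorem 1.* Since $f$ may be unbounded above, we end with a comparison against the origin, as suggested by Yu et al. (2023). Apply Theorem 2 with accuracy $\epsilon/3$ and $\delta=\epsilon/(3G)$. Its output $c$ satisfies

$$\mathbb E\min\{f(c),f(0)\}-f^*\le\epsilon/3+\delta G=2\epsilon/3.$$

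Query each of $c$ and $0$ another $M=\lceil18/\epsilon^2\rceil$ times, and let $x_T$ be the point with the smaller average. Let $\xi$ be the difference of the two noise averages. The worse point can be chosen only if $|f(c)-f(0)|\le|\xi|$. Hence $f(x_T)\le\min\{f(c),f(0)\}+|\xi|$, and $\mathbb E|\xi|\le\sqrt{2/M}\le\epsilon/3$. The total number of queries is $O(N(\epsilon)L^{d+2})$. $\square$

**Remark 3.1.** *Only the query count used $d\le5$. For fixed $d\ge6$, we have $\theta_k^{(d-5)/2}\le1$ and $p\le(d-1)/2$, so the same table gives $\widetilde O(\kappa(\epsilon)^{(d-1)/2}\epsilon^{-2})$. This recovers the bound $\widetilde O(\epsilon^{-(5\alpha-1/2)})$ of Yu et al. (2023) for $d=6$.*

## 4 Proof of the Lower Bound

We use a standard change-of-measure bound, proved in Appendix C.

**Proposition 4.** *Let $f_v$ be a function indexed by a random parameter $v$. Suppose that for every $x$,*

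$$\mathbb P_v[f_v(x)-f_v^*<4\epsilon]\le\tfrac14\qquad\text{and}\qquad\mathbb E_v[f_v(x)^2]\le V.$$

*Under i.i.d. standard Gaussian noise, an algorithm with expected simple regret at most $\epsilon$ on every $f_v$ has $T\ge1/V$.*

**The hard instances.** Set

$$a=4\epsilon,\qquad b=2\sqrt{a/C_2},\qquad\beta=32/\sqrt{\kappa(a)},\qquad R=\beta^{-\frac{d+3}{d+5}}.$$

Since $\kappa(a)\ge\kappa(\epsilon)/4\ge2^{16}$, we have $\beta\le1/8$, $R\ge4$ and $\beta R\le1$.

Draw $v$ uniformly from $\{0<\|v\|\le R\}$. Let $\Pi_v$ be the orthogonal projection onto $v^\perp$, and let $\rho(x)=\sqrt{1+\|x\|^2}$. Define a valley $h_v$ leading from the origin to $v$, and add a well at $v$:

$$h_v(x)=\|\Pi_vx\|^2+\beta\big(\rho(x-v)-\rho(v)\big),\qquad u_v(x)=h_v(x)-(1-\|x-v\|^2)_+^2.$$

Here $t_+=\max\{t,0\}$. Let $\psi(t)=t$ for $t\le0$ and $\psi(t)=\beta^2\tanh(t/\beta^2)$ for $t>0$. This function is differentiable, increasing, and at most $\beta^2$. The hard instance is defined by

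$$f_v(bx)=a\,\psi(u_v(x)).$$

Each term of $u_v$ is minimized at $x=v$, and

$$u_v(v)=-1-\beta(\rho(v)-1)\in[-2,-1].$$

If $\|x-v\|\ge1$, then $u_v(x)\ge u_v(v)+1$. As $u_v(v)+1\le0$, this gives $f_v(bx)-f_v^*\ge a=4\epsilon$. For fixed $x$, we have $\mathbb P_v[\|x-v\|<1]\le R^{-d}\le1/4$. So the first hypothesis of Proposition 4 holds.

**Membership in the class.** Since $u_v(0)\le0$, it suffices to check (A1) and (A2) at points $bx$ with $u_v(x)\le0$. At these points $\psi\circ u_v$ has the same value and gradient as $u_v$.

Along any line traversed at unit speed, $u_v$ is $C^1$ and piecewise $C^2$, with second derivative at most $2+\beta+4\le8$. Thus $f_v$ satisfies (A2) with constant $4a/b^2=C_2$.

For (A1), let $s=\|x-v\|>0$ and $D=u_v(x)-u_v(v)$; the case $s=0$ is trivial. We have $D\le2$, and term by term $D\le s^2+\beta s^2/2+2s^2$. Hence $D/4\le\min\{s,1\}^2$. All three terms of $u_v$ are nondecreasing along rays from $v$. Keeping only the radial derivative of the term with $\rho$ gives

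$$\|\nabla u_v(x)\|\ge\frac{\beta s}{\sqrt{1+s^2}}\ge\frac\beta2\min\{s,1\}\ge\frac\beta2\Big(\frac D4\Big)^{1/2}\ge\frac\beta2\Big(\frac D4\Big)^{\alpha}\ge\frac\beta8D^\alpha.$$

Thus $f_v$ satisfies (A1) with constant $\beta a^{1-\alpha}/(8b)=C_1$.

**The second moment.** Since $\rho$ is even and 1-Lipschitz, $h_v(x)\ge\|\Pi_vx\|^2-\beta\|x\|$. Consequently,

$$|\psi(u_v(x))|\le\beta^2+\beta\|x\|\,\mathbf 1\{h_v(x)<0\}+\mathbf 1\{\|x-v\|<1\}. \tag{5}$$

We claim that, for every fixed $x$, each term on the right has second moment $O(R^{-d})$. For the third term this was shown above. For the first, $p\le2$ gives $\beta^4\le\beta^{2p}=R^{-d}$.

For the middle term, $h_v(x)<0$ forces $\|x-v\|<\|v\|$, so we may assume $0<\|x\|<2R$. It also forces $\|\Pi_vx\|^2<\beta\|x\|$. Equivalently, the angle $\varphi$ between $x$ and $v$ satisfies $\sin^2\varphi<\beta/\|x\|$. This event has probability $O((\beta/\|x\|)^{(d-1)/2})$: the bound is trivial for $d=1$, and for $d\ge2$ the angle has density proportional to $\sin^{d-2}\varphi$. Since $d\le5$ and $\beta^{d+3}=R^{-(d+5)}$, the second moment is

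$$O\big(\beta^{\frac{d+3}2}\|x\|^{\frac{5-d}2}\big)=O\big(R^{-\frac{d+5}2}R^{\frac{5-d}2}\big)=O(R^{-d}).$$

By (5), Proposition 4 applies with $V=O(a^2R^{-d})$. Finally, $R^d=(\kappa(a)/1024)^p=\Omega(\kappa(\epsilon)^p)$, so $T=\Omega(N(\epsilon))$. This proves Theorem 3. $\square$

## A Proof of Proposition 1

Let $q(y)$ be the right side of (1). If $y\in\mathcal X$, then (1) is (A2). Otherwise, some point $y'$ strictly between $z$ and $y$ has $f(y')=f(0)$. By (A2), $q(y')\ge f(0)>q(z)$. Since $q$ is convex, $q(y)\ge f(0)$. This proves (1).

The infimum $f^*$ is finite by (A1) at the origin. For $z$ with $f(z)<f(0)$, take $y=z-\nabla f(z)/(2C_2)$ in (1) and apply (A1):

$$f(z)-f^*\ge\frac{\|\nabla f(z)\|^2}{4C_2}\ge\frac{C_1^2}{4C_2}(f(z)-f^*)^{2\alpha}.$$

Hence $f(z)-f^*\le G$. Since $f$ takes every value strictly between $f^*$ and $f(0)$, it follows that $f(0)-f^*\le G$. $\square$

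## B Proof of Proposition 2

Search moves only when the estimated decrease is at least $\tau/4$, so $F(c')\le F(c)\le f(0)$. Whether or not it moves, $\widehat F(c')\le\widehat F(\hat y)+\tau/4$, so $F(c')\le F(y)+\tau/2$ for all $y\in S$. Since $P\ge0$, these two bounds give

$$F(c')\le\min\{f(y),f(0)\}+P(y)+\tau/2\qquad\text{for all }y\in S. \tag{6}$$

Fix $z\in W$. If $f(z)\ge f(0)$, then $F(c')\le F(z)$ and we are done. Otherwise, within a cube containing $z$, round each coordinate of $z$ randomly to an adjacent grid value while preserving its mean. The mesh is at most $\sqrt{\tau/(2dC_2)}$, so the resulting point $Y\in S$ satisfies

$$\mathbb EY=z,\qquad\mathbb E\|Y-z\|^2\le\frac d4\cdot\frac{\tau}{2dC_2}=\frac\tau{8C_2}.$$

Put $y=Y$ in (6), apply (1), expand $P$ around $z$, and take expectations. The linear terms vanish, leaving

$$F(c')\le F(z)+2C_2\,\mathbb E\|Y-z\|^2+\tau/2\le F(z)+3\tau/4.\qquad\square$$

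## C Proof of Proposition 4

Let $\mu_v$ be the law of the queries and observations when the objective is $f_v$. Let $\mu$ be their law when the objective is identically zero. Write $B_v$ for the event $f_v(x_T)-f_v^*<4\epsilon$.

Markov's inequality gives $\mu_v(B_v)\ge3/4$. Since $\mu$ does not depend on $v$, the first hypothesis gives $\mathbb E_v\,\mu(B_v)\le1/4$. The chain rule for relative entropy and the second hypothesis give

$$\mathbb E_v\,D_{\mathrm{KL}}(\mu\,\|\,\mu_v)=\frac12\sum_{t=1}^T\mathbb E_\mu\mathbb E_v[f_v(x_t)^2]\le\frac{TV}2.$$

Pinsker's inequality states that $|\mu_v(B)-\mu(B)|\le\sqrt{D_{\mathrm{KL}}(\mu\,\|\,\mu_v)/2}$ for every event $B$. Together with Jensen's inequality, it yields

$$\frac12\le\mathbb E_v[\mu_v(B_v)-\mu(B_v)]\le\frac{\sqrt{TV}}2.$$

Hence $T\ge1/V$. $\square$
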